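\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hq}{\hat q}
\newcommand{\hl}{\hat l}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Near-Optimal Regret in\\ Adversarial Reinforcement Learning with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial reinforcement learning (RL) with switching costs, a learner faces arbitrary losses and pays $\beta$ for each change of policy. For $T$ episodes, $S$ states, $A$ actions and $H$ layers, Shi, Liang and Shroff gave a regret lower bound of order $(\beta HSA)^{1/3}T^{2/3}$, a matching upper bound for known transitions, and an upper bound larger by $H^{1/3}$ for unknown transitions. Most of their proof concerns the last result and is spent comparing estimated and true occupancy measures. We show that this comparison can be omitted. We multiply the losses observed along a trajectory by the ratio of a lower to an upper confidence bound on its probability. The cost of not knowing the transitions is then the weight discarded, and a counting argument bounds it. The proof is short and also removes the factor $H^{1/3}$ from the leading term. We include self-contained proofs of the other two results. The lower bound needs two corrections to its parameter range, and we show why.
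\end{abstract}

\section{Introduction}

Reinforcement learning (RL) models a learner that acts repeatedly in a Markov decision process (MDP). Deploying a new policy often has a price, called a \textbf{switching cost}. The losses may also vary without following any fixed distribution, which is the subject of \textbf{adversarial RL}. Shi, Liang and Shroff~\cite{SLS} combined the two features. Their main result is that the optimal regret then grows as $T^{2/3}$, and that this rate is attainable even when the transition function is unknown.

Their algorithms run mirror descent on occupancy measures and hold each policy for many episodes. With a known transition function the analysis is standard. With an unknown one it follows~\cite{JJLSY}: each observed loss is divided by an upper bound on the probability of observing it, and one must show that this bound, the estimated occupancy measure and the true occupancy measure are all close. That step expands a product of transition errors to second order, estimates sums over pairs of layers, and converts visit probabilities into visit counts. This leads to our question: \emph{can the regret be bounded without estimating the error of any occupancy measure?}

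It can. Mirror descent needs only that each state-action pair contribute \emph{no more} observations than the learner planned for. We enforce this by discounting the observations, and we pay for the discount directly on the trajectories that occurred.

\subsection{Our Contributions}

Our theorems are numbered as in~\cite{SLS}, and no result of that paper is used. The symbols $\tilde O$ and $\tilde\Omega$ omit logarithmic factors.

\textbf{First}, and mainly, we give a short proof of the regret bound for unknown transitions (Theorem~\ref{thm:unknown}). One induction (Lemma~\ref{lem:under}) and one count (Lemma~\ref{lem:count}) replace the occupancy analysis. The only outside input is a binomial tail bound. The result holds with high probability, and its lower-order term $\tilde O(HS\sqrt{AT})$ is already present in the proof in~\cite{SLS}. Our algorithm is a simplification of theirs. Appendix~\ref{app:orig} shows that the same count also gives the rate for their original algorithm, suitably tuned.

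\textbf{Second}, tuning the same inequality differently improves the leading term from $H^{2/3}$ to $H^{1/3}$. Without the discount, the argument gives the bounds for known transitions (Theorems~\ref{thm:known} and~\ref{thm:knowntrade}).

\textbf{Third}, we prove the lower bound and its trade-off form directly, with a corrected parameter range (Theorems~\ref{thm:lower} and~\ref{thm:lowertrade}). The probabilistic argument here is that of Dekel, Ding, Koren and Peres~\cite{DDKP}. We supply only its embedding into an MDP.

\section{Related Work}

\textbf{Switching costs:} For adversarial bandits, holding an action over a batch of rounds gives regret $\tilde O(T^{2/3})$~\cite{ADT}. The multi-scale random walk of~\cite{DDKP} shows that the exponent is optimal, and Gan~\cite{Gan} determined the logarithmic factor.

\textbf{Static MDPs:} When the loss distribution is fixed, regret $\tilde O(\sqrt T)$ needs only $O(\ln T)$, or even $O(\ln\ln T)$, switches~\cite{Bai,Qiao}.

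\textbf{Adversarial MDPs:} Entropic mirror descent on occupancy measures is due to~\cite{ZN}. Confidence sets were added in~\cite{RM} and upper occupancy bounds in~\cite{JJLSY}. We use the implicit exploration of~\cite{Neu} together with its exponential-moment argument. After~\cite{KNCD}, the optimal rate $\tilde O(H\sqrt{SAT})$ without switching costs was obtained in~\cite{LT,Zhang}. Batching those algorithms is another route to the $H^{2/3}$ rate, but it inherits their analyses of value-based corrections and hybrid regularizers.

Several earlier devices are close to ours. Lower confidence endpoints serve as a sub-stochastic transition function in~\cite{JLRCWL,Zhang}. Trajectories are reweighted by ratios of \emph{policies} in~\cite{KNCD,LT}. Li and Tsuchiya~\cite{LT} also cut a trajectory at its first rarely seen transition and pay for this by counting. Our discount is a graded form of that cut, chosen so that it accounts for the entire transition error. We have not seen it used before.

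\section{Problem Formulation}

The $S$ states form disjoint layers $\cS_0=\{s_0\},\cS_1,\dots,\cS_H=\{s_H\}$ of sizes $S_h$, and there are $A\ge2$ actions. Let $\cX$ be the set of pairs $x=(s,a)$ with $s\neq s_H$. An \emph{edge} $e=(x,s')$ joins a pair to a state of the next layer and has transition probability $P(e)=P(s'|x)$. Operations on vectors are coordinatewise.

Loss functions $l_1,\dots,l_T:\cX\to[0,1]$ are fixed in advance. In episode $t$ the learner picks, possibly at random, a deterministic policy $\pi_t$ and follows it from $s_0$. It sees the trajectory and the losses on it. Let $\one_t(x)$ indicate that episode $t$ visits $x$.

\textbf{Occupancy measures:} For a nonnegative function $P'$ on edges, let $\CC(P')$ be the polytope of vectors $q\ge0$ on $\cX$ that have mass one on each of the layers $0,\dots,H-1$ and satisfy
\begin{equation}\label{eq:flow}
\sum_a q(s',a)\ \ge\ \sum_x q(x)P'(x,s')\qquad\text{for all } s'\ne s_0,s_H .
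\end{equation}
If $P'\le P$, then $\CC(P)\subseteq\CC(P')$. For $P'=P$, both sides of \eqref{eq:flow} sum to one over a layer, so equality holds. Thus $\CC(P)$ is the set of occupancy measures: by induction on the layers, $q\in\CC(P)$ lists the visit probabilities of the randomized policy $\sigma(a|s)\propto q(s,a)$.

\textbf{Regret:} Let $q^*$ minimize $\sum_t\ip{q}{l_t}$ over $\CC(P)$. The realized regret is
\[
\hat R=\sum_{t=1}^T\ip{\one_t-q^*}{l_t}+\beta\sum_{t=1}^{T-1}\one\{\pi_{t+1}\ne\pi_t\},\qquad\beta>0 .
\]
The regret is $R=\E\hat R$, and the loss regret $R_{\rm loss}$ is the expectation of the first sum.

\section{A Lower Bound}\label{sec:lower}

In this section assume $H<S\le HA^{H-1}+1$, and put
\[
n=\lfloor (S-1)/H\rfloor,\qquad k=1+\lceil\log_A n\rceil,\qquad d=1+\lfloor\log_2T\rfloor,\qquad c=\frac1{1024\,kd}.
\]
Both theorems below hold on one deterministic MDP, which the learner may know. Suprema are over loss sequences. The proofs are in Appendix~\ref{app:lower}.

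\begin{theorem}\label{thm:lower}
Every algorithm has $\sup R\ge c\min\{HT,\ (\beta HSA)^{1/3}T^{2/3}\}$. In particular, $\sup R=\tilde\Omega((\beta HSA)^{1/3}T^{2/3})$ for $T\ge\beta SA/H^2$.
\end{theorem}

\begin{theorem}\label{thm:lowertrade}
If an algorithm makes at most $N$ switches in expectation on every loss sequence, then $\sup R_{\rm loss}\ge cT\min\{H,\sqrt{HSA/N}\}$.
\end{theorem}

The statements in~\cite{SLS} contain neither the minimum nor a bound on $S$ in terms of $H$ and $A$. The minimum is needed because a learner that never switches has regret at most $HT$. Some bound on $S$ is needed as well. For $H=A=2$, $\beta=1$ and $T=S^3$, the unrestricted statement would give $\tilde\Omega(S^{7/3})$, but a learner that knows $P$ can achieve $O(S^2\ln S)$ (Appendix~\ref{app:counter}).

\section{The Case of a Known Transition Function}

Split the episodes into consecutive \emph{super-episodes} $I_1,\dots,I_U$ of length $\tau$, the last possibly shorter. Let $\cF_u$ be the history before the policy for $I_u$ is drawn, and let $\bar l_u=\frac1\tau\sum_{t\in I_u}l_t$. Write $D(q\|q')=\sum_x[q\ln(q/q')-q+q'](x)$.

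Both upper bounds use Algorithm~\ref{alg}. It takes polytopes $\cK_u$ of the form $\CC(P')$, each containing a strictly positive vector, and weights $w_t\in[0,1]$. It switches at most $U-1\le T/\tau$ times.

\begin{algorithm}[ht]
\caption{Policy search with weighted episodes}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} an integer $\tau\ge1$, $\eta>0$ and $\gamma\ge0$.
\STATE \textbf{Initialization:} $\hq_0\equiv H/|\cX|$ and $\hl_0\equiv0$.
\FOR{$u=1,\dots,U$}
\STATE \textit{Step 1:} Compute $\hq_u=\argmin_{q\in\cK_u}\{\eta\ip{q}{\hl_{u-1}}+D(q\|\hq_{u-1})\}$.
\STATE \textit{Step 2:} Independently for each state $s$, draw an action from $\sigma_u(\cdot|s)\propto\hq_u(s,\cdot)$. Use the resulting deterministic policy throughout $I_u$.
\STATE \textit{Step 3:} Set $y_u=\frac1\tau\sum_{t\in I_u}w_t\,l_t\one_t$ and $\hl_u=y_u/(\hq_u+\gamma)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

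An episode meets each state at most once. Hence, given $\cF_u$, each single episode of $I_u$ has the law of the randomized policy $\sigma_u$. Different episodes of $I_u$ are dependent, but our regret bounds use only the mean of $y_u$ and the fact that $0\le y_u\le1$.

The following is the usual mirror-descent inequality~\cite{ZN}, proved in Appendix~\ref{app:md}.

\begin{lemma}\label{lem:md}
The vectors $\hq_u$ are positive. If $q^*\in\cK_u$ for all $u$, then
\[
\sum_u\ip{\hq_u-q^*}{\hl_u}\le\frac{H\ln(SA)}\eta+\frac\eta2\sum_u\ip{\hq_u}{\hl_u^2}.
\]
\end{lemma}

Substitute $\hq_u\hl_u=y_u-\gamma\hl_u$ on the left, use $\hq_u\hl_u^2\le\hl_u$ on the right, and multiply by $\tau$. This gives
\begin{equation}\label{eq:master}
\sum_t w_t\ip{\one_t}{l_t}\ \le\ \frac{\tau H\ln(SA)}{\eta}+\sum_x\Big(q^*(x)+\gamma+\frac\eta2\Big)\,\tau\sum_u\hl_u(x).
\end{equation}
The left side is the weighted loss \emph{actually incurred}, whether or not $\hq_u$ resembles a true occupancy measure.

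When $P$ is known, delete the unreachable states and take $\cK_u=\CC(P)$, $w_t=1$, $\gamma=0$ and $\eta=\sqrt{2\tau H\ln(SA)/(SAT)}$. This is the algorithm SEEDS of~\cite{SLS}, started at the occupancy measure of maximum entropy. Put $B=HSA\ln(SA)$. Taking expectations in \eqref{eq:master} gives the next two theorems (Appendix~\ref{app:known}).

\begin{theorem}\label{thm:known}
With $\tau=\lceil(\beta^2T/B)^{1/3}\rceil$, we have $R\le3(\beta B)^{1/3}T^{2/3}+\sqrt{2BT}$.
\end{theorem}

\begin{theorem}\label{thm:knowntrade}
For every $\tau$, there are at most $T/\tau$ switches and $R_{\rm loss}\le\sqrt{2\tau BT}$.
\end{theorem}

\section{The Case of an Unknown Transition Function}

Fix $\delta\in(0,1]$ and let $L=\ln(3S^2AT/\delta)$. Let $N_u(x)$ and $M_u(e)$ count the visits to the pair $x$ and the traversals of the edge $e$ before $I_u$, with $u=U+1$ denoting the final counts. For $e=(x,s')$ define
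\begin{equation}\label{eq:defs}
P_u^-(e)=\frac{\big(\sqrt{M_u(e)}-\sqrt L\big)_+^2}{\max\{N_u(x),1\}},\qquad
r_u(e)=\frac{\big(\sqrt{M_u(e)}-\sqrt L\big)_+^2}{\big(\sqrt{M_u(e)}+\sqrt L\big)^2}.
\end{equation}
These are a lower confidence bound on $P(e)$ and its ratio to the corresponding upper bound. We run Algorithm~\ref{alg} with three choices.
\begin{enumerate}
\item The feasible set is $\cK_u=\CC(P_u^-)$. It contains a positive vector, because the rows of $P_u^-$ sum to less than one, so $P_u^-$ lies below a strictly positive transition function.
\item The weight $w_t$ of $t\in I_u$ is the product of $r_u(e)$ over the edges traversed in episode $t$.
\item The parameters are $\gamma=\eta=\sqrt{\tau HL/(SAT)}$.
\end{enumerate}

Let $G_u\in\cF_u$ be the event that
\[
\big|\sqrt{M_u(e)}-\sqrt{N_u(x)P(e)}\big|\le\sqrt L\qquad\text{for all edges }e=(x,s'),
\]
and let $G=\bigcap_{u\le U+1}G_u$. On $G_u$, the definitions \eqref{eq:defs} give
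\begin{equation}\label{eq:sandwich}
r_uP\ \le\ P_u^-\ \le\ P .
\end{equation}
The right inequality keeps $q^*$ in $\cK_u$. The left one shows that the discount is strong enough to prevent overestimation of the losses (Lemma~\ref{lem:under}). Lemma~\ref{lem:count} shows that it nevertheless discards little. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:under}
On $G_u$, we have $\E[w_t\one_t\mid\cF_u]\le\hq_u$ for all $t\in I_u$. Hence $\E[y_u\mid\cF_u]\le\hq_u\bar l_u$.
\end{lemma}

\begin{lemma}\label{lem:count}
On $G$, we have $\sum_t(1-w_t)\le2\tau SA+24S\sqrt{ATL}$.
\end{lemma}

Combining them with \eqref{eq:master} gives the main theorem (Appendix~\ref{app:unknown}).

\begin{theorem}\label{thm:unknown}
For every $\tau$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\hat R\le4\sqrt{\tau HSATL}+4\tau HSAL+24HS\sqrt{ATL}+\beta T/\tau .
\end{equation}
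In particular, with the same probability:
\begin{enumerate}
\item[(a)] for every $T$, the choice $\tau=\lceil(\beta^2T/(H^2SAL))^{1/3}\rceil$ gives
\[
\hat R\le9\beta^{1/3}H^{2/3}(SAL)^{1/3}T^{2/3}+32HS\sqrt{ATL};
\]
\item[(b)] for $T\ge\beta HSAL$, the choice $\tau=\lceil(\beta^2T/(HSAL))^{1/3}\rceil$ gives
\[
\hat R\le9(\beta HSAL)^{1/3}T^{2/3}+32HS\sqrt{ATL}.
\]
\end{enumerate}
\end{theorem}

Part (a) gives the guarantee of~\cite[Theorem~5]{SLS}, whose statement suppresses the $\sqrt T$ term. The leading term of (b) matches Theorem~\ref{thm:lower} up to logarithms.

The bounds carry over to the other usual forms of regret. Taking $\delta=1/T$ bounds $R$ at an extra cost of $H$. If the loss of each $I_u$ is replaced by its mean given $\cF_u$, the Azuma--Hoeffding inequality adds at most $H\sqrt{\tau TL}\le\sqrt{\tau HSATL}$, except with probability $e^{-L}$.

\section{Conclusion and Future Work}

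Discounting trajectories reduces the analysis of unknown transitions to that of known transitions plus a count of edge traversals. It also shows that the two cases have the same leading term up to logarithms. The count treats edges separately, which is why the lower-order term is linear in $S$. It would be interesting to find an equally short argument that reaches the $H\sqrt{SAT}$ of~\cite{LT,Zhang} in that term.

\appendix

\section{Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:lowertrade}}\label{app:lower}

The argument in~\cite{SLS} adds the switching costs of parallel bandit problems, although one change of policy can alter all of them. We instead add loss regrets under one common budget of switches. Routing through trees~\cite{DMKV} and combining independent bandit problems~\cite{ABL} are standard devices. The losses and Step-2 follow~\cite{DDKP}.

\begin{proof}
\textbf{Step-1 (The instance):} The assumption on $S$ gives $k\le H$. Take a tree with $k$ layers, out-degrees at most $A$, and $n$ leaves, all in its last layer. Actions move deterministically to children, and every child can be reached. Call the $K=nA$ state-action pairs at the leaves \emph{arms}. Place $m=\lfloor H/k\rfloor$ copies in series, with all arms of one copy leading to the root of the next, and finish with a path to $s_H$. This uses at most $Hn+1\le S$ states. Any others are unreachable. A policy selects one arm in each tree, every selection is possible, and
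\[
m\ge H/(2k),\qquad K\ge\max\{2,\ SA/(2H)\}.
\]

Let $\rho(t)$ be $t$ with its lowest binary $1$ erased. Any $t\le T$ reaches $0$ after at most $d$ applications of $\rho$. The intervals $(\rho(t),t]$ have at most $d$ different lengths, and those of equal length are disjoint. So each episode lies in at most $d$ of them.

Independently for each tree, draw $\chi$ uniformly from $\{1,\dots,K\}$, and set $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $1/(128d)$. Chebyshev's inequality gives $\Pr[|W_t|>1/4]\le1/8$. The loss of arm $i$ is
\[
\tfrac12+W_t-\epsilon\one\{i=\chi\}\ \text{ clipped to }[0,1],\qquad\text{where }\epsilon=\frac1{64d}\min\Big\{1,\sqrt{K/(N+1)}\Big\}.
\]
All other losses are zero. For comparison we also allow $\chi=0$, meaning that no arm is favored.

\textbf{Step-2 (Bounding the information):} Fix a tree and let $X_t$ be the arm played in it. Let $\mathbb P_i$ be the joint law, when $\chi=i$, of the learner's random seed, the losses in the other trees, and the unclipped observations $Y_t=W_t-\epsilon\one\{X_t=\chi\}$. The first two of these, together with $Y_1,\dots,Y_{t-1}$, determine $X_t$.

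Fix $i\ge1$ and put $f_t=\one\{X_t=i\}$ and $f_0=Y_0=0$. Then $Y_t-Y_{\rho(t)}$ equals $\xi_t$ under $\mathbb P_0$ and $\xi_t-\epsilon(f_t-f_{\rho(t)})$ under $\mathbb P_i$. By the chain rule and the property of the intervals,
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=64d\epsilon^2\,\E_0\#\{t:f_t\ne f_{\rho(t)}\}\le64d^2\epsilon^2\,\E_0\#\{t:f_t\ne f_{t-1}\}.
\]
The last expectations sum over $i$ to at most $2N+1$. Pinsker's and Jensen's inequalities now give, for each $t$,
\[
\Pr[X_t=\chi]=\frac1K\sum_{i=1}^K\mathbb P_i[X_t=i]\le\frac1K+8d\epsilon\sqrt{\frac{N+1}K}\le\frac58 .
\]

\textbf{Step-3 (Final step):} The loss of $X_t$ is never below that of $\chi$. It is larger by $\epsilon$ when $X_t\ne\chi$ and $|W_t|\le1/4$, which has probability at least $1/4$. Summing over trees and episodes,
\[
\sup R_{\rm loss}\ge\frac{mT\epsilon}4\ge\frac{mT}{256d}\min\Big\{1,\sqrt{K/(2N)}\Big\}\ge cT\min\Big\{H,\sqrt{HSA/N}\Big\}.
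\]
The middle inequality uses $K\ge2$ if $N\le1$, and $N+1\le2N$ otherwise. This proves Theorem~\ref{thm:lowertrade}.

The budget $N$ was used only on loss sequences for which one policy is optimal in every episode. On these $R_{\rm loss}\ge0$, so for any algorithm we may take $N=R^*/\beta$, where $R^*=\sup R$. Thus $R^*\ge cHT$ or $(R^*)^3\ge c^2\beta HSAT^2$. Since $c\le1$, Theorem~\ref{thm:lower} follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:md}}\label{app:md}

\begin{proof}
Put $\tilde q_u=\hq_ue^{-\eta\hl_u}$. Then $\hq_{u+1}$ minimizes $D(\cdot\|\tilde q_u)$ over $\cK_{u+1}$. It is positive, because $\cK_{u+1}$ contains a positive vector and $v\ln v$ has slope $-\infty$ at zero. First-order optimality gives
\[
0\le\ip{q^*-\hq_{u+1}}{\ln(\hq_{u+1}/\tilde q_u)}=D(q^*\|\tilde q_u)-D(q^*\|\hq_{u+1})-D(\hq_{u+1}\|\tilde q_u),
\]
so $D(q^*\|\hq_{u+1})\le D(q^*\|\tilde q_u)$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$,
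\[
D(q^*\|\tilde q_u)-D(q^*\|\hq_u)=\eta\ip{q^*}{\hl_u}+\ip{\hq_u}{e^{-\eta\hl_u}-1}\le\eta\ip{q^*-\hq_u}{\hl_u}+\frac{\eta^2}2\ip{\hq_u}{\hl_u^2}.
\]
Sum over $u$, and use $D\ge0$ and $D(q^*\|\hq_0)\le H\ln|\cX|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:known} and Theorem~\ref{thm:knowntrade}}\label{app:known}

\begin{proof}
Since $\hq_u\in\CC(P)$, we have $\E[\one_t\mid\cF_u]=\hq_u$ for $t\in I_u$, and so $\E\hl_u=\bar l_u$. Taking expectations in \eqref{eq:master},
\[
R_{\rm loss}\le\frac{\tau H\ln(SA)}\eta+\frac{\eta SAT}2=\sqrt{2\tau BT}.
\]
This is Theorem~\ref{thm:knowntrade}. For any $b>0$, the choice $\tau=\lceil(\beta^2T/b)^{1/3}\rceil$ satisfies
\begin{equation}\label{eq:tune}
\beta T/\tau\le(\beta b)^{1/3}T^{2/3},\qquad\sqrt{\tau bT}\le(\beta b)^{1/3}T^{2/3}+\sqrt{bT}.
\end{equation}
Taking $b=B$ proves Theorem~\ref{thm:known}.
\end{proof}

\section{Proof of Lemma~\ref{lem:under} and Lemma~\ref{lem:count}}\label{app:lemmas}

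\begin{proof}[Proof of Lemma~\ref{lem:under}]
Multiply $\one_t(x)$ by the factors $r_u(e)$ of only those edges that the episode traverses before $x$, and let $\mu(x)$ be the mean of this product given $\cF_u$. Since $r_u\le1$, it suffices to show $\mu\le\hq_u$. On layer $0$ the two are equal. If the claim holds on one layer, then on the next, by \eqref{eq:sandwich} and \eqref{eq:flow},
\[
\mu(s',a)=\sigma_u(a|s')\sum_x\mu(x)\,(r_uP)(x,s')\le\sigma_u(a|s')\sum_x\hq_u(x)P_u^-(x,s')\le\hq_u(s',a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Call $t\in I_u$ \emph{early} if it visits a pair $x$ with $N_u(x)<\tau$. A count grows by at most $\tau$ in a super-episode, so each pair accounts for fewer than $2\tau$ early episodes. Together they contribute at most $2\tau SA$.

Let $t\in I_u$ be any other episode, and suppose that it makes the $i$-th traversal of $e=(x,s')$. Then $N_{u+1}(x)\le2N_u(x)$, so $G_{u+1}$ and $G_u$ give
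\[
\sqrt i\le\sqrt{M_{u+1}(e)}\le\sqrt{2N_u(x)P(e)}+\sqrt L\le3\big(\sqrt{M_u(e)}+\sqrt L\big).
\]
Therefore
\[
1-r_u(e)\le2\big(1-\sqrt{r_u(e)}\big)\le\frac{4\sqrt L}{\sqrt{M_u(e)}+\sqrt L}\le12\sqrt{L/i}.
\]
Now $1-w_t$ is at most the sum of $1-r_u(e)$ over the edges of the episode. The $S_hAS_{h+1}$ edges leaving layer $h$ are traversed $T$ times in total. By $\sum_{i\le M}i^{-1/2}\le2\sqrt M$ and Cauchy--Schwarz, the episodes that are not early contribute at most
\[
24\sqrt L\sum_e\sqrt{M_{U+1}(e)}\le24\sqrt L\sum_{h<H}\sqrt{S_hS_{h+1}AT}\le24S\sqrt{ATL}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

We use Okamoto's inequality~\cite{Oka}: if $M$ is binomial with parameters $(N,p)$, then $\Pr[|\sqrt M-\sqrt{Np}|>\sqrt L]\le2e^{-L}$. It is Chernoff's bound combined with $\mathrm{kl}(v,p)\ge(\sqrt v-\sqrt p)^2$, where $\mathrm{kl}$ is the binary relative entropy.

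\begin{proof}
\textbf{Step-1 (Two likely events):} Draw in advance $T$ independent successors of each pair, to be used at its successive visits. A union bound over edges and sample sizes gives $\Pr[G^c]\le2S^2ATe^{-L}$.

Next fix $x$ and put $v=\gamma y_u(x)/\hq_u(x)$. Since $y_u\le1$, we have $\gamma\hl_u(x)\le v/(1+v)\le\ln(1+v)$. On $G_u$, Lemma~\ref{lem:under} then gives
\[
\E\big[e^{\gamma\hl_u(x)}\mid\cF_u\big]\le1+\gamma\bar l_u(x)\le e^{\gamma\bar l_u(x)}.
\]
So $\exp\big(\gamma\sum_u\one_{G_u}(\hl_u(x)-\bar l_u(x))\big)$ has mean at most one. By Markov's inequality, except with probability $(2S^2AT+SA)e^{-L}\le\delta-e^{-L}$, the event $G$ holds and
\begin{equation}\label{eq:ix}
\tau\sum_u\hl_u(x)\le\sum_tl_t(x)+\frac{\tau L}\gamma\qquad\text{for all }x.
\end{equation}

\textbf{Step-2 (Bounding the regret):} On this event $q^*\in\cK_u$ for all $u$, so \eqref{eq:master} applies. Insert \eqref{eq:ix}, and recall that $\gamma=\eta$, that $\sum_xq^*(x)=H$, and that an episode has loss at most $H$. We get
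\[
\sum_t\ip{\one_t-q^*}{l_t}\le\frac{2\tau HL}\eta+\frac32\eta SAT+\frac32\tau SAL+H\sum_t(1-w_t).
\]
The value of $\eta$, Lemma~\ref{lem:count} and the switching cost $\beta T/\tau$ give \eqref{eq:main}.

\textbf{Step-3 (Tuning):} For (a), let $b=H^2SAL$. If $\tau SAL\le T$, each of the first two terms of \eqref{eq:main} is at most $4\sqrt{\tau bT}$. Otherwise the entire loss is at most $HT\le\sqrt{\tau bT}$. In both cases \eqref{eq:tune} gives the claim.

For (b), let $b=HSAL$. Since $T\ge\beta b$, we have $\tau b\le(\beta b)^{1/3}T^{2/3}+b$. If $T\ge AL$, then $b\le HS\sqrt{ATL}$. Otherwise the entire loss is at most $HT\le HS\sqrt{ATL}$. Again \eqref{eq:tune} gives the claim.
\end{proof}

\section{Two Complements}

The proofs above do not depend on this appendix.

\subsection{The Original Algorithm for Unknown Transitions}\label{app:orig}

The algorithm SEEDS-UT of~\cite{SLS} differs from ours in two ways. We set its confidence parameter to $\delta/(3S)$, so that its logarithm equals $L$. First, Step 1 runs on edge occupancy measures of transition functions in the set $\cP_u$ of all $P'$ satisfying
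\[
|P'(e)-\bar P(e)|\le\epsilon(e)=2\sqrt{\bar P(e)L/N'}+\frac{14L}{3N'}\qquad\text{for all }e=(x,s'),
\]
where $\bar P(e)=M_u(e)/\max\{N_u(x),1\}$ and $N'=\max\{N_u(x)-1,1\}$. We write $\hq_u(x)$ for the marginal on pairs. Second, $y_u$ is unweighted and $\hl_u=y_u/(Q_u+\gamma)$. As in the analysis in~\cite{SLS}, $Q_u(x)$ is the largest probability that $\sigma_u$ visits $x$ under any $P'\in\cP_u$.

\begin{proposition}
With our choice $\gamma=\eta=\sqrt{\tau HL/(SAT)}$, SEEDS-UT satisfies, with probability at least $1-\delta$,
\[
\hat R\le4\sqrt{\tau HSATL}+\beta T/\tau+O\big(S^2\sqrt{ATL}+\tau S^2AL\big).
\]
With $\tau$ as in Theorem~\ref{thm:unknown}(b), this is $O((\beta HSAL)^{1/3}T^{2/3})$ plus terms of lower order in $T$.
\end{proposition}

\begin{proof}
Define $P_u^-$, $r_u$ and $w_t$ with $25L$ in place of $L$, for the analysis only. Then \eqref{eq:sandwich} still holds on $G_u$, and Lemma~\ref{lem:count} holds with $25L$. Write $M=M_u(e)$ and $N=N_u(x)$. On $G_u$ we have $|M-NP(e)|\le2\sqrt{ML}+L$, so $P\in\cP_u$. Every $P'\in\cP_u$ satisfies $P'\ge P_u^-$: this is trivial if $M\le25L$, and otherwise
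\[
N\epsilon(e)\le2\sqrt{2ML}+28L/3\le5\sqrt{ML}\le M-(\sqrt M-5\sqrt L)^2 .
\]
So on $G_u$, the trajectory law of $\sigma_u$ under any $P'\in\cP_u$ dominates the true law weighted by $w_t$. The latter has mass $1-\theta_u$, where $\theta_u=\E[1-w_t\mid\cF_u]$. Two such laws differ by at most $\theta_u$ on any event, and hence
\[
0\le Q_u(s,a)-\hq_u(s,a)\le\sigma_u(a|s)\,\theta_u .
\]

On $G_u$ we also have $\E[y_u\mid\cF_u]\le Q_u\bar l_u$, so \eqref{eq:ix} follows as before. The proof of Lemma~\ref{lem:md} applies on edges, with $\ln(S^2A)\le L$ in place of $\ln(SA)$. Since now $y_u=(\hq_u+\gamma)\hl_u+(Q_u-\hq_u)\hl_u$, inequality \eqref{eq:master} holds with unit weights and the extra term $\tau S\sum_uX_u$, where $X_u=\ip{Q_u-\hq_u}{\hl_u}/S$.

Put $Y_u=\frac1\tau\sum_{t\in I_u}(1-w_t)$. Both $X_u$ and $Y_u$ lie in $[0,1]$, and on $G_u$ we have $\E[X_u\mid\cF_u]\le\theta_u|I_u|/\tau=\E[Y_u\mid\cF_u]$. By convexity,
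\[
e^{X_u/6-Y_u/2}\le\tfrac12\big(e^{X_u/3}+e^{-Y_u}\big)\le1+\tfrac14(X_u-Y_u).
\]
The Markov argument used for \eqref{eq:ix} gives $\sum_uX_u\le3\sum_uY_u+6L$ on $G$, except with probability $e^{-L}$. The extra term is thus at most $3S\sum_t(1-w_t)+6\tau SL$. Lemma~\ref{lem:count} and Step-2 of Appendix~\ref{app:unknown} finish the proof.
\end{proof}

\subsection{The Restriction on the Number of States}\label{app:counter}

Let $H=A=2$, $\beta=1$ and $T=S^3$. Run the algorithm for known $P$ with $\tau=S$ and $\eta=1/S$. Given the drawn policy $\pi$, with occupancy measure $q^\pi$, the number of visits to $x$ in $I_u$ is binomial. Hence
\[
\E[y_u(x)^2\mid\cF_u,\pi]\le q^\pi(x)\big(1/\tau+q^\pi(x)\big).
\]
Also $q^\pi\le4q^{\rm unif}$, where $q^{\rm unif}$ belongs to the uniform policy, and $q^\pi$ has conditional mean $\hq_u$. So $\E\ip{\hq_u}{\hl_u^2}\le\sum_x(1/\tau+4q^{\rm unif}(x))\le10$. Lemma~\ref{lem:md} now gives
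\[
R\le\frac{2\tau\ln(2S)}\eta+5\eta T+\frac T\tau=S^2\big(2\ln(2S)+6\big),
\]
as claimed in Section~\ref{sec:lower}.

\end{document}
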